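# Minimax rates of Wasserstein projection and permutation tests for fairness of regression models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness audits of regression models use permutation tests, which look at predictions, or Wasserstein projection tests, which ask how far the data must move before the model becomes fair. This paper compares the two for statistical parity. We determine, up to factors $\varepsilon^{o(1)}$, the number of samples needed to detect a population at Wasserstein distance $\varepsilon$ from fairness, given $d$ bounded features with arbitrary distribution. For tree ensembles the answer is $\varepsilon^{-\max(4,d)}$. The projection test attains it, no test improves on it even for a small sum of decision stumps, and no test that ignores the model works at any sample size. For continuous regressors the ranking is reversed. A projection test with a fixed critical value still needs $\varepsilon^{-\max(4,d)}$ samples, the best permutation test that ignores the model needs $\varepsilon^{-\max(4,4d/5)}$, and the best test overall needs $\varepsilon^{-\max(4,2d/3)}$. We also determine the optimal rate of every individual continuous regressor up to logarithmic factors.

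## 1 Introduction

Regression models set prices, grades and risk scores, and auditors must decide from a finite sample whether these predictions treat two groups alike. Li, Park and Dao Duc (2025) base this decision on the Wasserstein distance from the data to the set of distributions under which the model is fair. They divide fairness criteria into expectation-based and distribution-based classes, develop a test for the first class, and compare it with a permutation test by simulation. Projection requires optimizing over the inputs of the model, whereas permutation requires only its predictions. It is therefore natural to ask whether projection ever saves samples, and whether some other test saves more.

In this work, we answer both questions for statistical parity, the basic distribution-based criterion. Theorem 4.1 gives the minimax rates, which rest on two results.

1. **For tree ensembles, projection is optimal** (Theorem 6.1). In dimension $d\ge4$, testing parity of a one-dimensional prediction is essentially as hard as learning the whole feature distribution. This holds even when the model is a known additive function with far fewer parameters than there are samples.
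2. **For continuous regressors, a packing number of the model determines the optimal rate** (Theorem 5.2). No smoothness or modulus of continuity is assumed. Up to logarithms, one permutation test is as good as the fixed-threshold projection test on every continuous model, and it is polynomially better on some.

## 2 Background and related works

### 2.1 Fairness criteria for regression models

Let $\Xi=[0,1]^d$ carry the maximum norm $\|\cdot\|$, and let $P=(P_0,P_1)$ be the distributions of two groups on $\Xi$. A *score* is a Borel function $S:\Xi\to\mathbb R$, and $\nu_a$ denotes its law under $P_a$. We call $P$ *fair* if $\nu_0=\nu_1$. This is the exact distributional equivalence of Li et al. (2025). It is statistical parity when $S$ is the regressor, and error parity when one coordinate is the label and $S$ is the prediction error.

With transport between groups forbidden, the squared projection distance is
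$$
\mathcal T(P)=\inf\Big\{\tfrac12W_2^2(P_0,Q_0)+\tfrac12W_2^2(P_1,Q_1):\ (Q_0,Q_1)\text{ is fair}\Big\}.
$$
Another norm, or other fixed positive group weights, changes $\mathcal T$ by a bounded factor. We observe $N\ge2$ independent draws from each group and write $\hat{\mathcal T}$ for $\mathcal T$ at the empirical distributions. The letters $c,C$ denote positive absolute constants, and $[k]=\{1,\dots,k\}$.

### 2.2 Statistical fairness testing

Projection tests derive from Blanchet, Kang and Murthy (2019). Taskesen et al. (2021) and Si et al. (2021) applied them to classifiers, and Chen et al. (2025) to approximate parity under a utility constraint. Lin et al. (2024) give higher-order asymptotics for finitely many constraints, and Si et al. (2020) obtain parametric rates for certain infinite families. Tests on predictions or errors alone appear in DiCiccio et al. (2020) and Gursoy and Kakadiaris (2022). To our knowledge, this literature contains no minimax comparison of the two approaches.

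### 2.3 Distribution testing outside fairness

Testing equality of two distributions on $k$ points takes about $k^{2/3}$ samples at fixed accuracy (Chan et al., 2014). Diakonikolas, Kane and Nikishkin (2015, 2017) treat distributions on the line that differ on $k$ unknown intervals. We use these results as subroutines and state them in Appendix B. For testing under Wasserstein separation, see Do Ba et al. (2011), Deng, Li and Wu (2017), and Lee, Kim and Park (2026). In high dimension, testing $P_0=P_1$ against 1-Wasserstein distance $\varepsilon$ takes about $\varepsilon^{-2d/3}$ samples.

Lower bounds close to the cost of learning are known for *estimating* distances (Valiant and Valiant, 2011; Niles-Weed and Rigollet, 2022) and for nulls defined by inequalities (Aliakbarpour et al., 2019). They do not apply directly here, because our null is an exact equality between two observable distributions.

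Our construction combines their moment-matching method (see also Wu and Yang, 2016) with three ideas from complexity theory: the gap between degree and certificate size (Buhrman and de Wolf, 2002), bounded indistinguishability (Bogdanov et al., 2016), and the index-and-mask encoding of Sherstov (2011).

## 3 Categorization of fairness tests for regression problems

We first fix the measure of performance, and then classify tests by the information they use. Tests may be randomized.

**Definition 3.1 (Separation).** A test *separates at $\tau$* for $S$ if it rejects with probability at most $1/10$ for every fair $P$, and with probability at least $9/10$ for every $P$ with $\mathcal T(P)\ge\tau$.

**Definition 3.2 (Model-aware tests).** These tests may depend on $S$ in any way. We write $\tau_N^{\rm opt}(S)$ for the infimum of their separations.

**Definition 3.3 (Projection tests).** These tests reject when $\hat{\mathcal T}>t$, where $t$ may depend on $S$ and $N$. We write $\tau_N^{\rm proj}(S)$ for the infimum of their separations.

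For a class $\mathcal S$ of scores, both quantities are defined by taking the supremum over $S\in\mathcal S$.

**Definition 3.4 (Prediction-only tests).** These tests see only the two lists of scores and do not depend on $S$. We write $\tau_N^{\rm pred}(\mathcal S)$ for the infimum of the $\tau$ at which one such test separates for all $S\in\mathcal S$.

**Examples:**

- Prediction-only tests include the Kolmogorov–Smirnov and Anderson–Darling tests, and every permutation test whose statistic is a fixed function of the scores.
- *Continuous regressors* include linear models, kernel machines with continuous kernels, and ReLU networks.
- *Tree ensembles* are the functions that are constant on each box of a finite grid. They include regression trees, forests and boosted trees. A *stump* is a tree with one split.

## 4 Minimax rates of fairness testing for regression models

The following theorem summarizes the comparison. All proofs are in Appendix A.

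**Theorem 4.1 (Minimax rates).** For fixed $d\ge1$, the separations are as follows, up to factors $N^{o(1)}$.

| Class | $\tau_N^{\rm pred}$ | $\tau_N^{\rm proj}$ | $\tau_N^{\rm opt}$ |
|---|---|---|---|
| Continuous regressors | $N^{-\min(1/2,\;5/(2d))}$ | $N^{-\min(1/2,\;2/d)}$ | $N^{-\min(1/2,\;3/d)}$ |
| Tree ensembles | $1$ | $N^{-\min(1/2,\;2/d)}$ | $N^{-\min(1/2,\;2/d)}$ |

Except in the bottom right entry, the upper and lower bounds agree up to powers of $\log N$. The upper bound for projection tests holds for every Borel score, including vector-valued scores.

Setting $\tau=\varepsilon^2$ gives the sample sizes in the abstract. The three rates in the first row are distinct when $d\ge6$.

## 5 Optimal fairness testing for continuous regression models

In this section, we define a complexity measure for a model, use it to bound $\mathcal T$ by one-dimensional distances, and derive the rates.

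### 5.1 Construction of the complexity measure

Let $B(x,r)=\{y\in\Xi:\|y-x\|<r\}$. The set $S(B(x,r))$ contains the scores that an individual at $x$ can reach by moving less than $r$.

**Definition 5.1 (Resolution).** The *resolution* $\kappa(r)$ of $S$ is the largest number of points $x_i\in\Xi$ for which the sets $S(B(x_i,r))$ are pairwise disjoint.

Such points are $r$-separated, so $\kappa(r)\le(2/r)^d$ for $r\le1$. We also need the cost of giving two individuals the same score:
$$
\omega(x,x')=\inf\Big\{\tfrac12\|x-y\|^2+\tfrac12\|x'-y'\|^2:\ S(y)=S(y')\Big\},\qquad \Delta=\max\omega .
$$
The function $\omega$ is continuous for every $S$. Moving both points to their midpoint shows that $\Delta\le1/4$. We assume $\Delta>0$, since otherwise $\mathcal T\equiv0$ by Lemma A.1. A pair attaining $\Delta$ shows that $\kappa(r)\ge2$ for $r\le\sqrt\Delta$.

### 5.2 Reduction to the distribution of scores

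For a signed measure $\mu$ on $\mathbb R$, let $\|\mu\|_k$ be the supremum of $\sum_i|\mu(I_i)|$ over partitions of $\mathbb R$ into at most $k$ intervals.

Cut $\Xi$ into $N^d$ closed cubes of side $1/N$, and mark the minimum and maximum of $S$ on each. The marked values and the open intervals between them partition $S(\Xi)$ into $M\le4N^d$ ordered *bins*. Let $\bar\nu_a$ be the law on $[M]$ of the bin containing the score in group $a$.

**Theorem 5.1 (Comparison inequality).** Let $S$ be continuous, $J=\lceil\log_4N\rceil$ and $r_j=2^{-j}\sqrt\Delta$. For every $P$,
$$
\mathcal T(P)\le4\sum_{j=1}^Jr_j^2\,\|\bar\nu_0-\bar\nu_1\|_{8\kappa(r_j)}+\frac1N .
$$

Binning cannot increase $\|\cdot\|_k$, so the inequality also holds with $\nu_a$ in place of $\bar\nu_a$. Thus a large distance in feature space is always visible on a controlled number of score intervals.

### 5.3 Derivation of the rates

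Define
$$
\delta^{\rm opt}(k)=\frac{k^{1/2}}{N^{3/4}}+\frac{k^{1/4}}{N^{1/2}},\qquad
\delta^{\rm pred}(k)=\frac{k^{2/3}}{N^{5/6}}+\frac{k^{1/4}}{N^{1/2}},\qquad
\delta^{\rm proj}(k)=\frac{k^{1/2}}{N^{1/2}},
$$
and, for each of the three superscripts,
$$
\Psi^\bullet=\sup\big\{r^2\min\{1,\delta^\bullet(\kappa(r))\}:\ \kappa(r)\ge2\big\}.
$$

**Theorem 5.2 (Rates for an individual model).** Let $S$ be continuous.

(a) $c\,\Psi^{\rm opt}\le\tau_N^{\rm opt}(S)\le C(d\log N)^4\,\Psi^{\rm opt}+C/N$. The lower bound holds for every Borel score.

(b) $c\,\Psi^{\rm proj}\le\tau_N^{\rm proj}(S)\le C(\log N)\,\Psi^{\rm proj}+C/N$.

(c) There is a prediction-only permutation test, depending only on $N$, that separates at $C(\log N)^2\,\Psi^{\rm pred}+C/N$.

Each $\Psi^\bullet$ is at least $\Delta/\sqrt N$, so the terms $C/N$ are negligible for a fixed model. Since $\Psi^{\rm pred}\le2\Psi^{\rm proj}$, the permutation test then loses at most logarithmic factors to any projection test.

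**Corollary 5.2.1 (Special case of Theorem 5.2).** For a nonconstant linear regressor, all three quantities $\Psi^\bullet$ lie between $cN^{-1/2}$ and $CN^{-1/2}$.

## 6 Optimality of Wasserstein projection for tree-based regression models

For a continuous model, the reachable scores $S(B(x,r))$ form an interval. For a tree ensemble, these sets can overlap in arbitrary ways. The next theorem shows that this removes the polynomial advantage of testing over learning.

**Theorem 6.1 (Lower bound for boosted stumps).** Fix $d\ge1$. For all sufficiently large $N$, there is an additive regressor $S(x)=\sum_{l=1}^dS_l(x_l)$, with each $S_l$ a sum of at most $N^{2/d+o(1)}$ stumps, such that
$$
\tau_N^{\rm opt}(S)\ge N^{-2/d}\exp\big(-C(\log N)^{2/3}\big).
$$
This remains true if $P_0,P_1$ are required to have densities and the common law of the predictions under the null is known.

In the construction, a prediction encodes a binary matrix under a hidden key. The position of an individual fixes a few entries, which no small movement can change. In one group these entries certify that the matrix has a row of ones, and in the other they certify that it has none. Certified individuals from different groups therefore cannot cheaply reach a common prediction. Fairness limits how often certificates occur, but the encoding hides this frequency except through its low-order moments.

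Smoothness does not remove the difficulty once a model has several outputs.

**Corollary 6.1.1 (Smooth models with three outputs).** The bound on $\tau_N^{\rm opt}$ in Theorem 6.1 also holds for some $C^\infty$ regressor $S:\Xi\to\mathbb R^3$. Hence projection tests attain the optimal exponent for this class.

Finally, auditing tree ensembles requires access to the model.

**Theorem 6.2 (Necessity of model access).** For every $N$, no test that sees only the sampled features and scores, without depending on $S$, separates at $1/32$ for all sums of stumps.

## 7 Conclusion

We determined the minimax exponents for testing statistical parity against Wasserstein alternatives. Projection is optimal for tree ensembles, where tests that ignore the model fail. For continuous scalar models, the resolution determines the optimal rate, and permutation tests can outperform projection.

These results concern worst-case populations and sample size, not running time. The lower bound in Theorem 5.2(b) concerns fixed critical values, so it does not exclude gains from data-dependent calibration. The bounds on $\tau_N^{\rm opt}$ cover all calibrations.

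Three questions remain. First, the $N^{o(1)}$ factor for trees is undetermined. Second, we do not know the exponent for continuous models with two outputs. Finally, a model-by-model characterization like Theorem 5.2(a) is open for trees.

## References

- Aliakbarpour, Gouleakis, Peebles, Rubinfeld, Yodpinyanee (2019). Towards testing monotonicity of distributions over general posets. *COLT*.
- Blanchet, Kang, Murthy (2019). Robust Wasserstein profile inference and applications to machine learning. *J. Appl. Probab.*
- Bogdanov, Ishai, Viola, Williamson (2016). Bounded indistinguishability and the complexity of recovering secrets. *CRYPTO*.
- Buhrman, de Wolf (2002). Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.*
- Carlier, Ekeland (2010). Matching for teams. *Econom. Theory*.
- Chan, Diakonikolas, Valiant, Valiant (2014). Optimal algorithms for testing closeness of discrete distributions. *SODA*.
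- Chen, Tan, Blanchet, Qin (2025). Testing fairness with utility trade-offs: a Wasserstein projection approach. arXiv:2505.11678.
- Deng, Li, Wu (2017). Wasserstein identity testing. arXiv:1710.10457.
- Devroye, Lugosi (2001). *Combinatorial Methods in Density Estimation*. Springer.
- Diakonikolas, Kane, Nikishkin (2015). Optimal algorithms and lower bounds for testing closeness of structured distributions. *FOCS*. arXiv:1508.05538.
- Diakonikolas, Kane, Nikishkin (2017). Near-optimal closeness testing of discrete histogram distributions. *ICALP*. arXiv:1703.01913.
- DiCiccio, Vasudevan, Basu, Kenthapadi, Agarwal (2020). Evaluating fairness using permutation tests. *KDD*.
- Do Ba, Nguyen, Nguyen, Rubinfeld (2011). Sublinear time algorithms for earth mover's distance. *Theory Comput. Syst.*
- Fournier, Guillin (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*.
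- Gursoy, Kakadiaris (2022). Error parity fairness: testing for group fairness in regression tasks. Preprint.
- Krasnosel'skii, Pokrovskii (1989). *Systems with Hysteresis*. Springer.
- Lee, Kim, Park (2026). Minimax Wasserstein testing under differential privacy. arXiv:2610.14432.
- Li, Park, Dao Duc (2025). Wasserstein projection distance for fairness testing of regression models. arXiv:2510.04114.
- Lin, Blanchet, Glynn, Nguyen (2024). Wasserstein projection tests: higher-order asymptotics and connections to empirical likelihood. arXiv:2408.11753.
- Niles-Weed, Rigollet (2022). Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*.
- Sherstov (2011). The pattern matrix method. *SIAM J. Comput.*
- Si, Blanchet, Ghosh, Squillante (2020). Quantifying the empirical Wasserstein distance to a set of measures. *NeurIPS*.
- Si, Murthy, Blanchet, Nguyen (2021). Testing group fairness via optimal transport projections. *ICML*.
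- Taskesen, Blanchet, Kuhn, Nguyen (2021). A statistical test for probabilistic fairness. *FAccT*.
- Valiant, Valiant (2011). The power of linear estimators. *FOCS*.
- Villani (2009). *Optimal Transport: Old and New*. Springer.
- Wu, Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*.

# Appendices

## A Proofs

We begin with two lemmas that hold for any Borel score with values in a Euclidean space. The first is a standard reduction (compare Carlier and Ekeland, 2010).

**Lemma A.1 (Dual reformulation).** We have $\mathcal T(P)=\min_\pi\int\omega\,d\pi$, where $\pi$ ranges over couplings of $P_0$ and $P_1$. Moreover, there are continuous $f:\Xi\to[0,\Delta]$ and $g:\Xi\to[-\Delta,0]$ with
$$
f(x)+g(x')\le\omega(x,x')\quad\text{for all }x,x',\qquad \mathcal T(P)=\int f\,dP_0+\int g\,dP_1 .
$$

*Proof.* A fair pair $(Q_0,Q_1)$ has a coupling $(Y,Y')$ with $S(Y)=S(Y')$: draw the common score, and then draw each point conditionally on it. Gluing this to optimal couplings of $P_a$ and $Q_a$ gives $\min_\pi\int\omega\,d\pi\le\mathcal T(P)$.

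Conversely, take a finite $\zeta$-net of $\{(y,y'):S(y)=S(y')\}$ contained in that set. Send $(x,x')\sim\pi$ to its cheapest net point. The resulting marginals are fair, and the cost is at most $\int\omega\,d\pi+2\zeta$. Let $\zeta\to0$.

Kantorovich duality (Villani, 2009, Theorem 5.10) gives optimal potentials that are $\omega$-transforms of each other. They are continuous, with oscillation at most $\Delta$. Normalize $\min f=0$. Since $\omega(x',x')=0$, the function $g(x')=\min_x\{\omega(x,x')-f(x)\}$ takes values in $[-\Delta,0]$. ∎

**Lemma A.2 (Power of projection).** If $\mathbb E\hat{\mathcal T}\le u$ for every fair $P$, then $\tau_N^{\rm proj}(S)\le10u+3\Delta/\sqrt N$.

*Proof.* Reject when $\hat{\mathcal T}>10u$. Markov's inequality gives the level. For any $P$, the potentials of Lemma A.1 satisfy $\hat{\mathcal T}\ge\int f\,d\hat P_0+\int g\,d\hat P_1$. The right side has mean $\mathcal T(P)$ and variance at most $\Delta^2/(2N)$. Chebyshev's inequality gives the power. ∎

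### Proof for Theorem 5.1

*Step 1: a potential on the bins.* Take $f,g$ from Lemma A.1. Choose a value $t_i$ in bin $i$, let $L_i=S^{-1}(t_i)$, and set
$$
\phi(i)=\max_x\Big\{f(x)-\tfrac12\operatorname{dist}(x,L_i)^2\Big\}\in[0,\Delta].
$$
Suppose $S(x)$ is in bin $i$. The image of a small cube containing $x$ is an interval with marked endpoints, so it contains the whole bin. Hence $\operatorname{dist}(x,L_i)\le1/N$ and $f(x)\le\phi(i)+1/(2N^2)$. For every $z$ we also have
$$
f(z)+g(x)\le\omega(z,x)\le\tfrac12\operatorname{dist}(z,L_i)^2+\frac1{2N^2},
$$
so $g(x)\le-\phi(i)+1/(2N^2)$. With $\mu=\bar\nu_0-\bar\nu_1$, we obtain
$$
\mathcal T(P)\le\sum_i\phi(i)\mu(i)+N^{-2}.\tag{1}
$$

*Step 2: the potential has few peaks.* Suppose $i_0<\dots<i_{2k}$ satisfy
$$
\phi(i_{2l-1})\ge\max\{\phi(i_{2l-2}),\phi(i_{2l})\}+r^2\qquad(l\in[k]).
$$
We claim that $k\le\kappa(r)$. Let $x_l$ attain the maximum defining $\phi(i_{2l-1})$, and let $R_l$ be its distance to $L_{i_{2l-2}}\cup L_{i_{2l}}$. The definition of $\phi$ gives
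$$
R_l^2\ge\operatorname{dist}(x_l,L_{i_{2l-1}})^2+2r^2 .
$$
The connected set $B(x_l,R_l)$ thus meets $L_{i_{2l-1}}$ and avoids $L_{i_{2l-2}}\cup L_{i_{2l}}$. By continuity, its image lies in $(t_{i_{2l-2}},t_{i_{2l}})$. These intervals are disjoint and $R_l\ge r$, which proves the claim.

*Step 3: decomposition by scale.* We use the play operator of Krasnosel'skii and Pokrovskii (1989). Put $\phi_{J+1}=\phi$. For $j=J,\dots,0$, set $\phi_j(1)=\phi_{j+1}(1)$, and let $\phi_j(i)$ be the point of
$$
[\phi_{j+1}(i)-r_j^2,\ \phi_{j+1}(i)+r_j^2]
$$
nearest to $\phi_j(i-1)$. All these sequences take values in $[0,\Delta]$, and $\phi_0$ is constant because $r_0^2=\Delta$. Summing a geometric series gives $|\phi_{j+1}-\phi|\le r_j^2/3$.

If $\phi_j$ strictly increases at $i$, then $\phi_{j+1}(i)=\phi_j(i)+r_j^2$. If it strictly decreases, then $\phi_{j+1}(i)=\phi_j(i)-r_j^2$. Group the strict changes of $\phi_j$ into maximal runs of one direction, and take the last index of each run. Along these indices, $\phi_{j+1}$ alternately rises and falls by at least $2r_j^2$. Therefore $\phi$ does so by at least $r_j^2$.

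By Step 2, there are at most $2\kappa(r_j)+3\le4\kappa(r_j)$ runs. So $[M]$ splits into at most $4\kappa(r_j)$ intervals on each of which $\phi_j$ is monotone.

For $j\in[J]$, let $h_j=\phi_j-\phi_{j-1}$. By construction, $h_j(i)$ is the truncation of
$$
h_j(i-1)+\phi_j(i)-\phi_j(i-1)
$$
to $[-r_{j-1}^2,r_{j-1}^2]$. Hence $h_j$ is monotone on the same intervals as $\phi_j$. Each superlevel set of $h_j$ is then a union of members of a partition into at most $8\kappa(r_j)$ intervals. Since $\mu$ has total mass zero, this set has $\mu$-mass at most $\frac12\|\mu\|_{8\kappa(r_j)}$. Integrating over levels gives
$$
\sum_ih_j(i)\mu(i)\le r_{j-1}^2\|\mu\|_{8\kappa(r_j)}=4r_j^2\|\mu\|_{8\kappa(r_j)} .
$$
Insert $\phi=\phi_0+\sum_jh_j+(\phi-\phi_J)$ in (1). The constant contributes zero, and the last term contributes at most $2r_J^2\le1/(2N)$. ∎

### Proof for Theorem 5.2

*Lower bounds.* Let $2\le k\le\kappa(r)$, and take $x_1,\dots,x_k$ as in Definition 5.1. To reach a common score, one of two distinct points must leave its ball, so $\omega(x_i,x_j)\ge r^2/2$ for $i\ne j$. If $P_0,P_1$ put masses $p_i,q_i$ on these points, Lemma A.1 gives
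$$
\mathcal T(P)\ge\frac{r^2}4\sum_i|p_i-q_i|.\tag{2}
$$
The pair is fair when $p=q$. Taking $k=\kappa(r)$ in Fact B.1 proves the lower bound in (a).

For (b), take $k=\min\{\kappa(r),N\}$ and let $p=q$ be uniform. Let $Y_i$ be the difference of the two counts at $x_i$. Then $\sigma^2:=\mathbb EY_i^2\ge N/k\ge1$ and $\mathbb EY_i^4\le\sigma^2+3\sigma^4\le4\sigma^4$. Hölder's inequality gives $\mathbb E|Y_i|\ge\sigma/2$.

Thus $V=\sum_i|Y_i|$ satisfies $\mathbb EV\ge k\sigma/2$ and $\mathbb EV^2\le k^2\sigma^2$. By the Paley–Zygmund inequality, $V\ge k\sigma/8$ with probability at least $9/64>1/10$. By (2), any valid critical value satisfies $t\ge r^2\sqrt{k/N}/32$.

Suppose the test separates at $\tau$. If $\tau>\Delta$, then $\tau\ge r^2/2$ and we are done. Otherwise take $x,x'$ with $\omega(x,x')=\Delta$. Let $P_0$ be concentrated at $x$, and let $P_1$ put mass $\tau/\Delta$ at $x'$ and the rest at $x$. Then $\mathcal T(P)=\mathbb E\hat{\mathcal T}=\tau$, and Markov's inequality forces $\tau\ge9t/10$.

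*Upper bound in (b).* Apply Theorem 5.1 to the empirical distributions. For fair $P$, Fact B.4 gives $\mathbb E\hat{\mathcal T}\le CJ\Psi^{\rm proj}+1/N$. Now use Lemma A.2 and $\Delta/\sqrt N\le\Psi^{\rm proj}$.

*Upper bounds in (a) and (c).* For (a), use the tester of Fact B.2 on the bins, with $\delta=\delta^{\rm opt}$ and $\lambda=C(d\log N)^3$. For (c), use the tester of Fact B.3 on the raw scores, with $\delta=\delta^{\rm pred}$ and $\lambda=C\log N$.

For every $k\ge2$ with $\lambda\delta(k)\le2$, run the tester at accuracy $\lambda\delta(k)$ on $O(\log N)$ disjoint batches and take a majority vote. The choice of $\lambda$ makes the batches large enough. At most $N^2$ values of $k$ are used, and they share the same data. With $\zeta=1/(500N)$, we can make each vote err with probability at most $\zeta/N^2$. Reject if any vote rejects.

This test has level at most $\zeta$. It has power at least $1-\zeta$ unless the $\|\cdot\|_k$ distance between the tested laws is at most $\lambda\min\{1,\delta(k)\}$ for every $k$. In that case, Theorem 5.1 gives $\mathcal T(P)\le C\lambda J\Psi^\bullet+1/N$. This proves (a), and gives a prediction-only test with the separation in (c).

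It remains to make the latter a permutation test. Let $\psi\in[0,1]$ be its rejection probability given the scores. Reject when at most one tenth of the permutations of the $2N$ scores give a value of $\psi$ at least as large as the observed one. Exchangeability gives level $1/10$.

Under the alternatives above, $\psi\ge1/2$ except with probability $2\zeta$. A randomly permuted sample has the law of $2N$ independent draws from $(\nu_0+\nu_1)/2$, conditioned on exactly $N$ draws coming from each component. That event has probability at least $1/(2\sqrt N)$. Hence the expected fraction of permutations with $\psi\ge1/2$ is at most $4\sqrt N\zeta$. The permutation test fails to reject with probability at most $2\zeta+40\sqrt N\zeta<1/10$. ∎

### Proof for Corollary 5.2.1

For $r\le1$, the image of each ball covers at least a fraction $r$ of the length of $S(\Xi)$, so $\kappa(r)\le1/r$. Opposite corners at which $S$ is extremal give $\kappa(1/2)\ge2$. Substitute these bounds in the definition of $\Psi^\bullet$. ∎

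### Proof for Theorem 6.1

Call the concentric closed copies of a box, scaled by $1/2$ and $3/4$, its *core* and its *buffer*. Suppose two boxes have all sides at least $s$, and $S$ takes no common value on their buffers. To reach a common score, one of two core points must move at least $s/8$. Hence
$$
\omega\ge s^2/128\quad\text{between the two cores.}\tag{3}
$$
We use the parameters
$$
m=\lceil(\log N)^{1/3}\rceil,\qquad H=\lceil m(20N)^{1/m^2}\rceil,\qquad n=\big\lceil\big(2N(20N)^{1/m}\big)^{1/d}\big\rceil,
$$
together with $K=(1+2Hm^2)^m$ and $s=1/(nK)$. They satisfy
$$
\log n=\tfrac1d\log N+O\big((\log N)^{2/3}\big),\qquad \log K=O\big((\log N)^{2/3}\big).\tag{4}
$$

*Step 1: two distributions on matrices.* Let $E=[m]\times[m]$. For $b\in\{0,1\}^E$, put $F(b)=1$ if some row consists of ones, and $F(b)=0$ otherwise. The number of matrices with $F=0$ is $(2^m-1)^m$, which is odd. So $F$ has different averages on the matrices with even and odd sum.

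Let $\beta_0,\beta_1$ be the uniform laws on these two classes, labelled so that
$$
\beta_0(F=1)-\beta_1(F=1)\ge\eta:=2^{1-m^2}.\tag{5}
$$
Their average is uniform on $\{0,1\}^E$. Under any mixture of them, any $m^2-1$ entries are independent uniform bits.

*Step 2: the regressor.* A *word* $w$ assigns to each $e\in E$ a symbol $(j_e,z_e)\in[H]\times\{0,1\}$. A *pattern* is a word with some entries left blank. Split $E$ into possibly empty sets $E_1,\dots,E_d$ of size at most $\lceil m^2/d\rceil$. On each $E_l$ there are at most $K$ patterns with at most $m$ nonblank entries.

Cut the $l$-th axis into equal intervals, one for each pair $(v_l,\alpha_l)$, where $v_l\in[n]$ and $\alpha_l$ is such a pattern. These intervals have length at least $s$. Subdivide each, at points interior to its middle half, into one piece for every completion $w_l$ of $\alpha_l$ on $E_l$. On that piece, set
$$
S_l=Z^l\operatorname{code}_l(v_l,w_l),
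$$
where $Z$ is a large integer and $\operatorname{code}_l$ is an injection into $\{0,\dots,Z-1\}$. The step function $S_l$ has at most $nK(2H)^{\lceil m^2/d\rceil}=N^{2/d+o(1)}$ pieces.

The values of $S=\sum_lS_l$ correspond bijectively to pairs $(v,w)$, where $v\in[n]^d$ is called a *block*. Each block $v$ and each pattern $\alpha$ on $E$ with at most $m$ nonblank entries determine a box $D(v,\alpha)$. On this box, $S$ takes exactly the values $(v,w)$ for which $w$ completes $\alpha$. Each value is taken on a part of the core with positive volume.

*Step 3: the populations.* Give each block $v$ a rate $t_v\in[0,1/2]\cup\{1\}$ and a key $\theta^v\in\{0,1\}^{E\times[H]}$. Generate a member of group $a$ as follows.

1. Choose $v$ uniformly, and choose independent uniform indices $j_e\in[H]$ for $e\in E$.
2. With probability $t_v$, call the member *open* and draw $b\sim\beta_a$. Otherwise call it *sealed* and draw
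$$
b\sim\frac{(1/2-t_v)\beta_a+(1/2)\beta_{1-a}}{1-t_v}.
$$
3. Form the word $w$ with $z_e=b_e\oplus\theta^v_{e,j_e}$, where $\oplus$ is addition modulo 2.
4. If the member is open, $a=0$ and $F(b)=1$, let $\alpha$ retain the symbols of $w$ in the first all-ones row of $b$. If it is open, $a=1$ and $F(b)=0$, let $\alpha$ retain the symbol at the first zero of each row. Otherwise let $\alpha$ be blank.
5. Place the member uniformly in the part of the core of $D(v,\alpha)$ where $S=(v,w)$.

Both populations have densities. If all $t_v\le1/2$, then $b$ is uniform in each block of each group, independently of the indices. So $(v,w)$ is uniform in both groups, and $P$ is fair with a known prediction law.

Now consider a block with $t_v=1$. No word completes both a nonblank pattern used there by group 0 and one used by group 1. Decoding such a word with $\theta^v$ would give a matrix with an all-ones row and a zero in every row. Boxes in different blocks also share no value.

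Group 0 has mass $n^{-d}\beta_0(F=1)$ in the nonblank boxes of this block. The only group 1 mass in a box sharing a value with them lies in the blank box, and equals $n^{-d}\beta_1(F=1)$. By (5), every coupling sends mass at least $\eta n^{-d}$ from these boxes to boxes with no common value. Summing over blocks and using (3) and Lemma A.1, we get
$$
\mathcal T(P)\ge\frac{\eta s^2}{128}\cdot\frac{\#\{v:t_v=1\}}{n^d}.\tag{6}
$$

*Step 4: two priors.* Let $u_i=i/(2m)$ for $0\le i\le m$. For polynomials $p$ of degree at most $m$, Lagrange interpolation gives $p(1)=\sum_i\ell_ip(u_i)$, where
$$
\ell_i=\prod_{j\ne i}\frac{2m-j}{i-j},\qquad \sum_i|\ell_i|\le\sum_i\frac{(2m)^m}{i!\,(m-i)!}=\frac{(4m)^m}{m!}\le11^m .
$$
Write $\ell_i^\pm$ for the positive and negative parts, and put $\Lambda=\sum_i\ell_i^+=1+\sum_i\ell_i^-$. Let $\Pi_0$ give mass $\ell_i^+/\Lambda$ to $u_i$. Let $\Pi_1$ give mass $\ell_i^-/\Lambda$ to $u_i$ and mass $1/\Lambda$ to $1$. These probability measures have the same first $m$ moments.

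In experiment $h\in\{0,1\}$, draw the rates independently from $\Pi_h$ and all key bits independently and uniformly. Then sample $N$ members of each group.

In experiment 0, the population is always fair. In experiment 1, the number of blocks with $t_v=1$ is binomial with mean $n^d/\Lambda\to\infty$. By (6), with probability $1-o(1)$,
$$
\mathcal T(P)\ge\tau_0:=\frac{\eta s^2}{256\Lambda}\ge N^{-2/d}\exp\big(-C(\log N)^{2/3}\big),
$$
where the last inequality uses (4).

*Step 5: the experiments are close.* The blocks and indices of the $2N$ observations are independent of the rates and keys, and have the same law in both experiments. Call them *good* if

(i) no block contains more than $m$ observations, and

(ii) every observation has a *private entry* $e$, at which its index $j_e$ differs from that of every other observation in its block.

Condition (i) fails with probability at most $\binom{2N}{m+1}n^{-dm}\le1/10$. Given (i), a fixed entry of an observation fails to be private with probability at most $m/H$, independently across entries. So (ii) then fails with probability at most $2N(m/H)^{m^2}\le1/10$.

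Condition on good blocks and indices. We claim that the data now have the same law in both experiments. Different blocks are independent, so consider one block with rate $t$ and $k\le m$ observations. Its set of open members equals $O$ with probability $t^{|O|}(1-t)^{k-|O|}$.

Fix $t$ and $O$, and choose one private entry for each sealed member. The key bit used at that entry is used by no other observation. Condition also on all remaining key bits and on the matrices of the open members. This determines the words and patterns of the open members.

For a sealed member, the bit $z_e$ at the private entry is uniform and independent of its matrix. The other $m^2-1$ bits are jointly uniform by Step 1. Its array $z$ is therefore uniform, and its pattern is blank. Different sealed members use independent matrices and distinct private key bits, so their arrays are independent.

Given $O$, the joint law of the open members does not involve $t$, and the sealed arrays are independent of them and uniform. Hence the data of the block have a law $\mathcal L_O$ that does not depend on $t$. Given only $t$, their law is
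$$
\sum_Ot^{|O|}(1-t)^{k-|O|}\mathcal L_O .
$$
This is a polynomial of degree at most $m$ in $t$, so its averages under $\Pi_0$ and $\Pi_1$ agree. The claim follows.

The two experiments are thus within total variation distance $1/5$. A test separating at $\tau_0$ would reject with probability at most $1/10$ in the first and at least $9/10-o(1)$ in the second. This is impossible for large $N$. ∎

### Proof for Corollary 6.1.1

Assign a point of $\mathbb R^3$ to every value $(v,w)$ and to every box $D(v,\alpha)$, with no four points coplanar. The *star* of a box is the union of the segments from its point to the points of its values. Segments with four distinct endpoints are disjoint, so boxes with no common value have disjoint stars.

On each buffer, let $S$ be a smooth function of the first coordinate that stays in the star and visits all its value points within the core. Such a path exists, since it may stop to infinite order at each vertex. Extend $S$ to $\Xi$ with smooth cutoffs supported in the boxes.

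In Step 3, place each member at a fixed core point having the required value. Inequality (3) still holds, and Steps 3–5 give the same bound. The matching upper bound is in Theorem 4.1. ∎

### Proof for Theorem 6.2

Let $P_0$ and $P_1$ be uniform on $\{x_1<1/4\}$ and $\{x_1\ge3/4\}$. Cut each set into $10N^2$ equal slabs along the first coordinate. Give the left slabs independent uniform scores in $[0,1]$. Give the strips $x_1\in[1/4,1/2)$ and $x_1\in[1/2,3/4)$ the scores 2 and 3.

In the first experiment, the right slabs receive the left scores in uniformly random order, so $P$ is fair. In the second, they receive fresh independent uniform scores. Almost surely no level set then meets both sides of $x_1=1/2$, so $\mathcal T(P)\ge1/32$.

Condition on the sampled features. In the first experiment, with probability at least $9/10$, no sampled right slab is paired with a sampled left slab. On this event, the observed scores have the same law as in the second experiment. The rejection probabilities therefore differ by at most $1/10$. ∎

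### Proof for Theorem 4.1

*Upper bounds.* For any score and any fair $P$, we have $\hat{\mathcal T}\le\frac12\sum_aW_2^2(\hat P_a,P_a)$. Fact B.4 and Lemma A.2 give the projection bound, and hence the bound on $\tau_N^{\rm opt}$ for trees. The entry $1$ is an upper bound because $\mathcal T\le1/4$.

For continuous regressors, substitute $\kappa(r)\le(2/r)^d$ in Theorem 5.2 and use
$$
\sup_{0<r\le1}r^2\min\{1,r^{-da}N^{-b}\}=N^{-\min\{b,\;2b/(da)\}}\qquad(a,b>0).
$$

*Lower bounds.* Theorem 5.2(a), applied to a linear function or a stump, gives $cN^{-1/2}$ in every entry. Theorems 6.1 and 6.2 give the remaining bounds on $\tau_N^{\rm opt}$ and $\tau_N^{\rm pred}$ for trees.

Next, cut $\Xi$ into $k=s^{-d}$ cubes of side $s$. A score taking distinct constant values on their buffers has $\kappa(s/8)\ge k$. It can be extended either continuously or as a tree. Taking $k\asymp N^{3/2}$ in Theorem 5.2(a) gives order $N^{-3/d}$. Taking $k\asymp N$ in the lower bound of Theorem 5.2(b), whose proof does not use continuity, gives order $N^{-2/d}$.

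Finally, let $p,q$ be distributions on some $[M]$, and choose a partition $(I_i)$ attaining $\|p-q\|_k$. Define a continuous $S$ that maps the $i$-th buffer into the convex hull of $I_i$ and its core onto that hull. Extend it to $\Xi$ by Tietze's theorem. For $j\in I_i$, put masses $p_j,q_j$ at a point of the $i$-th core with score $j$.

The score laws are then $p$ and $q$, and (3) gives $\mathcal T(P)\ge s^2\|p-q\|_k/256$. A prediction-only test separating at $\delta_0s^2/256$ for all continuous scores would therefore distinguish $p=q$ from $\|p-q\|_k\ge\delta_0$. By Fact B.3, this is impossible when $k\ge CN^{5/4}$ and $M$ is large. Taking $k\asymp N^{5/4}$ gives order $N^{-5/(2d)}$. ∎

## B Closeness testing and empirical convergence bounds

In Facts B.1–B.3, a tester receives independent samples from $p$ and $q$. It must distinguish $p=q$ from the stated alternative, with both error probabilities at most $1/3$. The number $\delta_0>0$ is a small absolute constant, and $k\ge2$.

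**Fact B.1** (Chan et al., 2014). On $[k]$, the alternative $\sum_i|p_i-q_i|\ge\delta$ with $\delta\le\delta_0$ requires at least $c\max\{k^{2/3}\delta^{-4/3},k^{1/2}\delta^{-2}\}$ samples.

**Fact B.2** (Diakonikolas et al., 2017, Proposition 2.1). On $[M]$, the alternative $\|p-q\|_k\ge\delta$ can be tested with $C\log^3(3+M)\,(k^{2/3}\delta^{-4/3}+k^{1/2}\delta^{-2})$ samples.

**Fact B.3** (Diakonikolas et al., 2015, Theorem 1 and the remark following it). For arbitrary univariate distributions, the alternative $\|p-q\|_k\ge\delta$ can be tested with $C(k^{4/5}\delta^{-6/5}+k^{1/2}\delta^{-2})$ samples. For $\delta=\delta_0$, at least $ck^{4/5}$ samples are necessary, even on $[M]$ with $M$ sufficiently large in terms of $k$ (see also their 2017 paper, Theorem 1.3).

**Fact B.4** (Devroye and Lugosi, 2001, Chapters 3–4; Fournier and Guillin, 2015, Theorem 1). For empirical measures of $N$ independent draws from a law $\nu$ on $\mathbb R$ or a law $Q$ on $\Xi$,
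$$
\mathbb E\|\hat\nu-\nu\|_k\le C\sqrt{k/N},\qquad \mathbb EW_2^2(\hat Q,Q)\le C_d\,N^{-\min(1/2,\,2/d)},
$$
where $C_d$ depends only on $d$, and the second bound has an extra factor $\log N$ when $d=4$.
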